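\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{Adaptive threshold sampling under many hard constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent (Poisson) samples are easy to analyze, but they meet budgets and
quotas only on average. We prove that any $m$ linear constraints which a Poisson
design meets in expectation can be met with probability one, up to $O(m)$ surplus
items, by an adaptive threshold sample that can still be analyzed as if it were
Poisson. Its weights are unbiased and exactly uncorrelated, the usual variance
estimator is unbiased, and no sum is estimated with larger variance than under the
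Poisson design. The surplus does not depend on the population size, the sample
size or the coefficients of the constraints, and its order is optimal.

For matroid constraints we obtain the sharp surplus with a one-pass, mergeable
sampler. Priority sampling in $k+1$ copies of any matroid has total variance at
most that of every unbiased design in $k$ copies. The rank one case is Szegedy's
optimality theorem for priority sampling.
\end{abstract}

\section{Introduction}
A sample usually has to satisfy several requirements at once. It may have to fit
in the memory of each of several machines, and also hold a prescribed number of
users from every country and every age group. Drawing items independently meets
such requirements only in expectation. With $m$ equal strata, small inclusion
probabilities and expected sample size $k\ge m$, the quotas are missed by about
$\sqrt{mk}$ items in total. Enforcing the quotas makes the items dependent, and
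then the estimators and error formulas for independent samples no longer apply.

Priority sampling removes this conflict when the only constraint is the sample
size. Its weights are uncorrelated \cite{dlt}, and with one additional item its
total variance is at most that of any unbiased design \cite{szegedy}. Ting
\cite{ting} identified a property, substitutability, under which adaptive
thresholds can be treated as fixed. He used it to build samplers for memory
budgets and for several stratifications at once. That work does not determine
which systems of constraints such thresholds can enforce, or how much accuracy is
lost by enforcing them.

We answer both questions for linear constraints. Every system can be enforced up
to a constant number of surplus items per constraint, and no accuracy is lost for
any sum (Theorem~\ref{thm:main}). The coefficients are arbitrary real numbers, so
upper bounds, lower bounds and equalities are all covered. One surplus item per
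constraint is necessary for any design with uncorrelated weights, whether or not
it uses thresholds (Theorem~\ref{thm:lower}). When the number of constraints is
small compared to the sample size, the usual normal confidence intervals also
remain valid (Theorem~\ref{thm:clt}).

The general sampler is offline and its constant is large. Both drawbacks disappear
for matroid constraints, which may consist of exponentially many inequalities. We
first identify the variance-minimizing threshold rule under an arbitrary
constraint (Theorem~\ref{thm:opt}). For matroids this rule is a one-pass,
mergeable form of priority sampling, and one additional copy of the matroid lets
it match every unbiased design (Theorem~\ref{thm:matroid}).

\subsection{Related work}
Order sampling goes back to Ohlsson \cite{ohlsson} and Ros\'en \cite{rosen}.
Duffield, Lund and Thorup \cite{dlt} gave the unbiased, uncorrelated weights and
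conjectured the optimality result proved by Szegedy \cite{szegedy}. Daliri et al.\
\cite{daliri} have a short proof of the worst-case variance bound, and note that
it does not recover the full optimality result. Our matroid proof resembles theirs
in comparing the threshold with an unbiased estimate, and it does recover that
result. VarOpt \cite{varopt} attains the optimal total variance with no additional
item, using negatively correlated weights. All of these concern a single
constraint on the sample size. The Theta sketch \cite{theta} and Ting's framework
\cite{ting} give conditions for unbiasedness under more general rules.

Several linear constraints can be handled by the cube method \cite{cube} and by
sub-isotropic rounding \cite{bansal}. These move a fractional vector along a
martingale that preserves the constraints, and we use the same device. Their
weights are the reciprocals of fixed inclusion probabilities $p_i$. Such weights
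cannot have the properties we seek: if they are uncorrelated, the sample size has
variance $\sum_i p_i(1-p_i)$. Variances under balanced sampling are usually
estimated through approximations \cite{dtvar}. Wang and Li \cite{wangli} bound the
covariance of sparse unbiased weights that preserve given weighted totals. Our
constraints are on the sample itself.

We borrow several other tools. Our thinning steps are the moves of the
resparsification game of Kyng et al.\ \cite{kpps}, and they are the sampling
analogue of a clock auction \cite{milgrom}. We rely on a reweighting theorem of
Cohen et al.\ \cite{clmmps}. The variance identity in Section~\ref{sec:opt} is a
form of Myerson's payment identity \cite{myerson}. The substitutability of greedy
matroid thresholds was proved, in the language of auctions, by Janson and Sorkin
\cite{janson}. Unions of copies of a matroid have also been studied in online
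selection \cite{alon}.

\section{Sampling design and estimation}

\subsection{Poisson sampling with thresholds}
The items are $[n]=\{1,\dots,n\}$. They have independent $\mathit{Uniform}(0,1)$
priorities $U_i$. Thresholds $T_i\in(0,1]$ define a sample and weights
\[
S=\{i:U_i<T_i\},\qquad W_i=\frac{1(U_i<T_i)}{T_i}.
\]
A query is a sum $\theta=\sum_i x_i$, whose values $x_i$ need not be known when
the sample is drawn. Its Horvitz-Thompson estimator and the usual variance
estimator are
\[
\hat\theta=\sum_i x_iW_i,\qquad \hat V=\sum_i x_i^2\,W_i(W_i-1).
\]
Constant thresholds $T_i=p_i$ give the Poisson design with probabilities $p$. Its
weights are independent, with mean $1$ and variance $1/p_i-1$.

We call a rule \emph{substitutable} if lowering the priorities of sampled items
changes neither the sample nor the thresholds of sampled items. This is the form
that Ting's condition takes for monotone rules. Our rules need not be monotone, so
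we prove directly the consequence that matters for estimation:
\begin{equation}\label{eq:prod}
\E\prod_{i\in\lambda}W_i=1\qquad\text{for all }\lambda\subset[n]
\text{ with }|\lambda|\le d .
\end{equation}
Under \eqref{eq:prod}, every estimator
$\sum_{|\lambda|\le d}h_\lambda\prod_{i\in\lambda}W_i$ is unbiased for
$\sum_\lambda h_\lambda$. This includes U-statistics of degree $d$. For $d\ge2$
and finite variances, it also follows that
$\Var(\hat\theta)=\sum_ix_i^2\Var(W_i)=\E\hat V$.

\subsection{Sequential thresholding rules}
A \emph{sequential rule} starts with all thresholds equal to $1$. An item is
\emph{alive} while $U_i<T_i$. In each step the rule chooses an alive item $i$ and
a number $q\in[0,1)$, replaces $T_i$ by $(1-q)T_i$, and learns whether $i$ is
still alive. We call this \emph{thinning} $i$. The choices may depend on earlier
outcomes and on auxiliary randomness. The rule must halt with probability one. It
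has \emph{order} $d$ if its final thresholds satisfy $\E\max_iT_i^{-d}<\infty$.

\begin{lemma}\label{lem:seq}
A sequential rule is substitutable. If it has order $d$, then \eqref{eq:prod}
holds.
\end{lemma}
\begin{proof}
Lowering the priority of an item that survives to the end changes no outcome, so
it does not change the run. Given the history, the priorities are independent and
uniform on intervals, and the interval of an alive item is $(0,T_i)$. A step
therefore multiplies the current weight $W_i$ by $1+\xi$, where
\begin{equation}\label{eq:xi}
\xi=\begin{cases}-1&\text{with probability }q,\\ q/(1-q)&\text{otherwise,}
\end{cases}
\qquad \E\xi=0,\qquad \E\xi^2=\frac q{1-q}.
\end{equation}
No other weight changes. Hence $\prod_{i\in\lambda}W_i$ is a martingale started at
$1$. It is dominated by the final value of $\max_iT_i^{-d}$.
\end{proof}

\subsection{Linear constraints}
Our main result follows. It is proved in Section~\ref{sec:construction}.

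\begin{theorem}[Enforcing linear constraints]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $p\in(0,1]^n$,
let $A$ be any real $m\times n$ matrix with $m\ge1$, and let $d\ge2$. There is a
sequential rule of order $d$ such that:
\begin{enumerate}
\item[(a)] With probability one there is $X\in[0,1]^n$ with $AX=Ap$, which is $0$
outside $S$ and is $1$ on all but at most $Cd^2m$ items of $S$.
\item[(b)] $\Var(W_i)\le 1/p_i-1$ for every item $i$.
\end{enumerate}
In particular, for every query, $\hat\theta$ and $\hat V$ are unbiased, and
$\Var(\hat\theta)$ is at most its value under the Poisson design $p$.
\end{theorem}

We call the items of $S$ with $X_i<1$ the \emph{surplus}. They take part in
estimation like all other sampled items. The constraints hold exactly when these
items are counted fractionally or not at all. For sums and their variances $d=2$
suffices, and the surplus is $O(m)$. This order cannot be improved.

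\begin{theorem}\label{thm:lower}
Fix $m$ and let $k$ be sufficiently large. Take $m$ disjoint strata of $k^2$
items, and let $p_i=1/k$. Let $S$ be any random sample, with any weights $W_i$
that vanish outside $S$, have mean $1$, are uncorrelated, and satisfy
$\sum_i\Var(W_i)\le\sum_i(1/p_i-1)$. Then, with positive probability, $S$ exceeds
the quotas of $k$ items per stratum by at least $m$ items in total.
\end{theorem}
\begin{proof}
Let $D_j\ge0$ be the excess in stratum $j$, and suppose that $\sum_jD_j\le m-1$
almost surely. Put $Y_j=\sum p_iW_i$ and $Q_j=\sum p_i^2W_i^2$, with sums over
stratum $j$. Then $\E Y_j=k$, $\Var(Y_j)=\E Q_j-1$ and $\sum_j\E Q_j\le mk$. By
Cauchy-Schwarz,
\[
Q_j\ge\frac{Y_j^2}{k+D_j}=2Y_j-(k+D_j)+\frac{(Y_j-k-D_j)^2}{k+D_j}.
\]
Dropping the last term gives $\Var(Y_j)\ge k-m-1$. Keeping it then gives
\[
\E Q_j\ge k-\E D_j+\frac{(\sqrt{k-m-1}-m)^2}{k+m}.
\]
For large $k$ the fraction exceeds $1-1/m$. Summing over $j$ yields
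$\sum_j\E Q_j>mk$, a contradiction.
\end{proof}

\subsection{Optimal thresholds}\label{sec:opt}
Suppose now that item $i$ has a known magnitude $a_i>0$. Following \cite{dlt}, we
measure a design by its \emph{total variance} $\sum_ia_i^2\Var(W_i)$.

Call a rule \emph{1-substitutable} if its thresholds $T_i\in[0,1]$ can be chosen
so that $T_i$ does not depend on $U_i$. Sequential rules qualify, by using the
threshold that $i$ would receive if $U_i$ were $0$. If $T_i>0$ almost surely, then
$\E W_i=1$ and $\Var(W_i)=\E T_i^{-1}-1$. Otherwise we count the variance as
infinite.

\begin{theorem}\label{thm:opt}
The total variance of a 1-substitutable rule is $\E\sum_{i\notin S}a_i^2/U_i^2$.
Hence, among all such rules whose sample lies in a given family $\mathcal F$ of
sets, it is optimal to choose the $S\in\mathcal F$ that maximizes
$\sum_{i\in S}a_i^2/U_i^2$.
\end{theorem}
\begin{proof}
Given $T_i$, the mean of $1(i\notin S)/U_i^2$ is
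$\int_{T_i}^1u^{-2}\,du=T_i^{-1}-1$. This proves the identity. The proposed sample
is almost surely unique, and it minimizes the sum over discarded items for each
$U$. With the other priorities fixed, it contains $i$ exactly when $a_i^2/U_i^2$
exceeds a critical value. So it comes from a 1-substitutable rule.
\end{proof}

\subsection{Matroid constraints}
Let $M_1,\dots,M_J$ be matroids on $[n]$ with rank functions $r_j$, such that each
item is independent in at least one of them. Let $k_1,\dots,k_J$ be positive
integers. A sample \emph{fits in $k$ copies} if it can be covered using $k_j$
independent sets of $M_j$ for each $j$. Replacing every $k_j$ by $k_j+1$ defines
fitting in $k+1$ copies.

\emph{Matroid priority sampling} scans the items in increasing order of $U_i/a_i$.
It keeps an item whenever the sample still fits in $k+1$ copies. The threshold
$T_i$ is the supremum of the values of $U_i$ at which $i$ would be kept.

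\begin{theorem}[One more copy suffices]\label{thm:matroid}
Matroid priority sampling has the following properties.
\begin{enumerate}
\item[(a)] It is substitutable, and its weights have mean $1$ and are
uncorrelated.
\item[(b)] Its total variance is at most that of any design whose sample fits in
$k$ copies, with any weights that have mean $1$ and vanish outside the sample.
\item[(c)] Its sample and weights can be computed in one pass, from a mergeable
sketch of at most $\sum_j(k_j+2)\,r_j([n])$ items.
\end{enumerate}
\end{theorem}

For one matroid of rank one, part (b) is Szegedy's theorem.
Theorem~\ref{thm:lower} shows that, for uncorrelated weights, no additional copy
can be omitted in general.

\begin{proof}
Put $f=\sum_jk_jr_j$ and $h=\sum_jr_j$. By the matroid union theorem
\cite[Chapter 42]{schrijver}, the sets that fit in $k+1$ copies form a matroid
$N$, and the nullity $\nu(D)=|D|-r_N(D)$ is
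\[
\nu(D)=\max_{F\subset[n]}\varphi_D(F),\qquad \varphi_D(F)=|D\cap F|-f(F)-h(F).
\]
For nonempty $F$ we have $f(F)+h(F)\ge2$, so every pair of items is independent in
$N$. Given distinct positive values $v_i$, the \emph{greedy basis} of $N$ is found
by scanning in decreasing order of value. Our sampler uses $v_i=a_i/U_i$.

Call $F$ \emph{tight for $D$} if it attains the maximum above. Let $D\subset D'$,
with $F$ tight for $D$ and $F'$ tight for $D'$. By supermodularity,
\[
\varphi_{D'}(F\cup F')-\varphi_{D'}(F')\ge\varphi_D(F\cup F')-\varphi_D(F')
\ge\varphi_D(F)-\varphi_D(F\cap F')\ge0 .
\]
So $F\cup F'$ is tight for $D'$ and $F\cap F'$ is tight for $D$. There are thus a
largest tight set $F^+(D)$ and a smallest one $F^-(D)$, and both increase with
$D$. The formula for $\nu$ shows that an item $i\notin D$ is spanned by $D$ if and
only if $i\in F^+(D)$. It also shows that $i\in D$ is spanned by $D-i$ if and only
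if $i\in F^-(D)$.

\medskip\noindent(a) A basis $B$ is greedy if and only if each $i\in B$ satisfies
\[
v_i>\ell_i(B):=\max\{v_e: e\notin B,\ B-i+e\text{ is a basis}\},
\]
where an empty maximum is $0$. The numbers $\ell_i(B)$ do not involve the values
on $B$. So raising values on $S$ leaves $S$ unchanged, and the critical value of
$i\in S$ is $\ell_i(S)$. This is substitutability.

Let $\lambda$ be independent in $N$, and fix the values outside $\lambda$. Let
$B^*\supset\lambda$ be the greedy basis when the values on $\lambda$ exceed all
others. Then $\lambda\subset S$ holds if and only if $S=B^*$, that is, if and only
if $v_i>\ell_i(B^*)$ for all $i\in\lambda$. These events are independent, and
their probabilities are the corresponding thresholds, which are positive. Hence
$\E\prod_{i\in\lambda}W_i=1$.

\medskip\noindent(b) Let $p_i$ be the inclusion probabilities of the competing
design. Then $\sum_{i\in F}p_i\le f(F)$ for all $F$. By Cauchy-Schwarz, its weight
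for item $i$ has second moment at least $1/p_i$. Our sampler is the optimal rule
of Theorem~\ref{thm:opt} for $N$. It is therefore enough to find some
1-substitutable rule for $N$ with
\begin{equation}\label{eq:goal}
\sum_ia_i^2\,\E T_i^{-1}\le\sum_ib_i,\qquad b_i:=a_i^2/p_i .
\end{equation}
We take the greedy basis $S$ for the values $v_i=b_i/U_i$. Let
$D_t=\{j:v_j\ge t\}$. Define $\ell_i\le c_i\le u_i$ as the largest $t>0$ for which
$i$ belongs to
\[
F^+(D_t-i),\qquad F^+(D_t),\qquad F^+(D_t+i),
\]
respectively, or as $0$ if there is no such $t$. They are finite because
$F^+(\{i\})$ is empty. The numbers $\ell_i$ and $u_i$ do not depend on $U_i$, and
$c_i=\max\{\ell_i,\min\{v_i,u_i\}\}$. Item $i$ is kept exactly when $v_i>\ell_i$,
so
\begin{equation}\label{eq:T}
a_i^2/T_i=p_i\max\{b_i,\ell_i\}.
\end{equation}

Fix $t>0$ and write $F=F^+(D_t)$. The set $S\cap D_t$ is a basis of $D_t$, so it
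has $|D_t\setminus F|+f(F)+h(F)$ elements. Thus $|S\cap F|\ge f(F)+h(F)$.

If $i\in S\cap F$ and $v_i\le u_i$, then $v_i=c_i\ge t$, and the largest tight set
grows when the scan reaches $i$. Each such growth strictly increases $h$.
Otherwise all the $r_j$ would be unchanged, and the larger set would already have
been tight. So there are at most $h(F)$ such items, and
\[
\#\{i\in F:v_i>u_i\}\ \ge\ f(F)\ \ge\ \sum_{i\in F}p_i .
\]
Since $F=\{i:c_i\ge t\}$, integrating over $t$ gives
\begin{equation}\label{eq:prices}
\sum_i\big(p_ic_i-1(v_i>u_i)\,u_i\big)\le0 .
\end{equation}

Now condition on all priorities except $U_i$, and recall that $v_i\ge b_i$. If
$u_i\ge b_i$, then $c_i\ge\max\{b_i,\ell_i\}$, and $1(v_i>u_i)u_i$ has mean $b_i$.
If $u_i<b_i$, then the $i$th term of \eqref{eq:prices} equals
$(p_i-1)u_i\ge(p_i-1)b_i$, and $\max\{b_i,\ell_i\}=b_i$. In both cases the term
has conditional mean at least $p_i\max\{b_i,\ell_i\}-b_i$. Together with
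\eqref{eq:T}, this proves \eqref{eq:goal}.

\medskip\noindent(c) Return to $v_i=a_i/U_i$. The sketch of a data set $D$ is the
union of the greedy bases of $D$ and of all the sets $D-i$. It consists of $S$ and
of the \emph{witnesses} that attain the maxima $\ell_i(S)$, so it determines the
weights. An item outside the sketch is spanned by sketch items of higher value,
even after any one item is deleted. It therefore enters none of these greedy bases
in any larger data set, and dropping it changes none of them. So the sketch of a
union is the sketch of the union of the sketches.

It remains to count the witnesses. Let $e$ be a witness for $i$, and let $D$ be
the set of items of higher value than $e$. Then $i\in D$, and $i$ is spanned by
$D-i+e$ but not by $D-i$. So $i\in F^-(D+e)\setminus F^-(D)$. If $h$ were equal on
these two sets, the first would have a larger value of $\varphi_D$ than the tight
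set $F^-(D)$. Hence each witness strictly increases $h(F^-(\cdot))$ along the
scan, and there are at most $h([n])$ witnesses. Finally,
$|S|\le f([n])+h([n])$.
\end{proof}

\section{Applications and Sampling designs}
We return to several design problems from \cite{ting}. The symbol $^\dagger$ marks
a use of the general offline sampler, and $^\ast$ a use of the one-pass sampler.
We write $s=O(m)$ for the surplus bound in Theorem~\ref{thm:main} with $d=2$.

\subsection{Variable item sizes and several budgets$^\dagger$}
Let item $i$ use $A_{ji}\ge0$ units of resource $j$, and let a Poisson design
respect $m$ budgets in expectation. Theorem~\ref{thm:main} gives a sample that is
at least as accurate for every sum. It always respects all the budgets once at
most $s$ items are placed in an overflow area.

The overflow area can be avoided if each budget is at least $K>s$ times the
largest entry in its row. Apply the theorem to $(1-s/K)p$. The whole sample then
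fits, and the bound on each $\E W_i^2$ grows by the factor $(1-s/K)^{-1}$.

\subsection{Multi-stratified sampling$^{\dagger\ast}$}
Take any number of stratifications, with $m$ strata in all, and probabilities $p$
whose sum over each stratum is its quota. Let the rows of $A$ be the indicators of
the strata. Every stratum then receives at least its quota, and the sample has at
most $\sum_ip_i+s$ items.

On a stream, give stratum $j$ a total of $k_j+1$ slots, and let an item occupy a
slot in any one of its strata. This is Theorem~\ref{thm:matroid} with one matroid
of rank one per stratum. Since the sample is maximal, each stratum has either at
least $k_j+1$ sampled items or all of its items sampled. The total variance is at
most that of the best offline design with $k_j$ slots for stratum $j$.

\subsection{Multi-objective samples$^\dagger$}
Suppose objective $j$ calls for probabilities $p^{(j)}$, and let
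$p_i=\max_jp_i^{(j)}$ as in \cite{cohenmulti}. The variance bound in
Theorem~\ref{thm:main} holds item by item. So one constrained sample is as
accurate, for every objective, as that objective's own Poisson sample. The surplus
does not depend on the number of objectives.

\subsection{Distributed storage and graphs$^\ast$}
Suppose each record can be stored only on certain servers. One more sample slot
per server, and one witness per server, let a coordinator match in one pass the
best allocation chosen with full knowledge of the data. Likewise, a sample of the
edges of a graph that is stored as $k+1$ forests matches every design stored as
$k$ forests.

\section{Construction for linear constraints}\label{sec:construction}

\subsection{Basic Overview}
Each alive item holds a fractional share $\pi_i$ of a place in the sample, and we
keep $A\pi=Ap$ at all times. Thinning an item either destroys its share or raises
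it toward $1$. We restore the constraints by adjusting the shares of other items.
Their \emph{weights} are left alone, which is why the weights stay uncorrelated.
We stop when the shares of the alive items fall short of $1$ by only $O(m)$ in
total.

The adjustments are the only source of additional variance. Their size is
controlled by leverage scores, which sum to at most $m$. A stage that advances
many items by a constant factor in odds therefore costs $O(m)$, and it leaves a
set of items behind. The difficulty is that the number of stages is unbounded. We
order the stages so that their costs form geometric series. We then run through
them in reverse to collect the items that were left behind.

\subsection{Technical Overview}
The construction gives the following bound, which has an additive error.

\begin{proposition}\label{prop:add}
There is an absolute constant $C_0\ge1$ such that, for all $p,A,d$ as in
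Theorem~\ref{thm:main}, some sequential rule of order $d$ has these properties.
\begin{enumerate}
\item[(i)] Items with $p_i=1$ are never thinned.
\item[(ii)] With probability one there is $\pi\in[0,1]^n$, vanishing outside $S$,
with $A\pi=Ap$ and $\sum_{i\in S}(1-\pi_i)\le C_0d^2m$.
\item[(iii)] $p_i^2\,\E W_i^2\le p_i+e_i$, where $e_i\ge0$ and
$\sum_ie_i\le C_0m$.
\end{enumerate}
\end{proposition}

We first show how a further $O(m)$ items remove the error. Write $A_i$ for the
$i$th column of $A$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Items with $p_i=1$ can be kept and set aside, so assume that all $p_i<1$. Let
$s_0=C_0d^2(m+1)$. Consider the sequential rules of order $d$ for which, almost
surely, some $X\in[0,1]^n$ vanishes outside $S$ and satisfies
\begin{equation}\label{eq:X}
AX=Ap,\qquad \sum_{i\in S}(1-X_i)\le3s_0 .
\end{equation}
All these rules satisfy (a). To see this, replace $X$ by a vertex of the polytope
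of vectors in $[0,1]^S$ with the same image under $A$ and the same sum. A vertex
has at most $m+1$ fractional coordinates, and at most $3s_0$ zeros.

A random choice between two such rules is another one. So their vectors
$(\E W_i^2)_i$ form a convex set. We claim that it meets the open convex set
$\{v:v_i<1/p_i\text{ for all }i\}$, which gives (b). By the separation theorem, it
suffices to find, for each nonzero $\omega\ge0$, one such rule with
\begin{equation}\label{eq:sep}
\sum_i\omega_i\,\E W_i^2<\sum_i\omega_i/p_i .
\end{equation}

Let $p\le p'\le1$ with $\sum_i(p_i'-p_i)\le2s_0$. Apply
Proposition~\ref{prop:add} to $p'$ and to the matrix with $m+1$ rows whose columns
are
\[
\Big(\frac{p_i}{p'_i}A_i,\ 1-\frac{p_i}{p'_i}\Big).
\]
Put $X_i=\pi_ip_i/p_i'$. The first $m$ rows give $AX=Ap$. The last row gives
$\sum_i(\pi_i-X_i)=\sum_i(p'_i-p_i)$. Hence \eqref{eq:X} holds.

It remains to choose $p'$. If $\sum_{\omega_i>0}(1-p_i)\le2s_0$, raise $p_i$ to
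$1$ wherever $\omega_i>0$. These items have $W_i=1$, so \eqref{eq:sep} holds.
Otherwise, by continuity, there is $\mu>0$ for which
\[
p_i'=\min\big\{1,\max\{p_i,\sqrt{\omega_i/\mu}\}\big\}
\qquad\text{satisfies}\qquad\sum_i(p'_i-p_i)=2s_0 .
\]
Items with $p_i'<1$ have $\omega_i\le\mu p_i'^2$. By (i) and (iii),
$\sum_i\omega_i\E W_i^2\le\sum_i\omega_i/p_i'+\mu s_0$. Items with $p'_i>p_i$ have
$\omega_i\ge\mu p_i'^2\ge\mu p_ip_i'$, so
$\sum_i\omega_i(1/p_i-1/p_i')\ge2\mu s_0$. These two bounds give \eqref{eq:sep}.
The last sentence of the theorem follows from Lemma~\ref{lem:seq}.
\end{proof}

The rest of this section proves Proposition~\ref{prop:add}. We again set aside the
items with $p_i=1$, giving them $\pi_i=1$ and $e_i=0$. We start from $\pi=p$. An
alive item will always have $0<\pi_i<1$, and we associate with it
\[
g_i=1-\pi_i,\qquad z_i=\frac{p_iW_i}{\pi_i},\qquad
\Phi_i=\frac{(p_iW_i)^2}{\pi_i}=z_i^2\pi_i .
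\]
We call $g_i$ its \emph{gap} and $\pi_i/g_i$ its \emph{odds}. A dead item has
$\pi_i=g_i=\Phi_i=0$. We write $g(Q)=\sum_{i\in Q}g_i$. Initially $z_i=1$ and
$\Phi_i=p_i$, and at all times $\Phi_i\ge p_i^2W_i^2$. Our task is to make
$g([n])$ small while $\sum_i\E\Phi_i$ grows by only $O(m)$. All implied constants
below are absolute.

\subsection{Balanced steps}
We use the following result \cite[Theorem 2]{clmmps}. Given finitely many vectors
$V_j\in\R^m$ and numbers $\tau_j>0$, there are $w_j\in[0,1]$ such that the
orthogonal projection $P$ onto the row space of the matrix with columns $w_jV_j$
satisfies
\[
P_{jj}\le\tau_j\ \text{ for all }j,\qquad\text{and}\qquad
\sum_{j:\,w_j\ne1}\tau_j\le m .
\]

\begin{lemma}\label{lem:safe}
Let $Q$ be a set of alive items and let $0<\gamma\le1/4$. There is a subset of
\emph{safe} items of $Q$ such that the unsafe items have total gap at most
$m/\gamma$. For safe $i$ and $j\in Q-i$ there are numbers $b_{ji}$ with
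\[
\pi_iA_i=\sum_{j\in Q-i}b_{ji}\,\pi_jg_jA_j,\qquad |b_{ji}|\le2\gamma,\qquad
\sum_{i\text{ safe}}\ \sum_{j\in Q-i}g_ig_jb_{ji}^2\le2m .
\]
\end{lemma}
\begin{proof}
Take $V_j=\pi_j\sqrt{g_j}A_j$ and $\tau_j=\gamma g_j$, and call $i$ safe if
$w_i=1$. The unsafe items have total gap at most $m/\gamma$. For safe $i$ we have
$V_i=\sum_jP_{ji}w_jV_j$. Moving the term $j=i$ to the left gives the identity,
with
\[
b_{ji}=\frac{w_jP_{ji}}{(1-P_{ii})\sqrt{g_ig_j}} .
\]
Since $|P_{ji}|\le\sqrt{P_{ii}P_{jj}}\le\gamma\sqrt{g_ig_j}$, we get
$|b_{ji}|\le2\gamma$. Since $\sum_{j\ne i}P_{ji}^2=P_{ii}(1-P_{ii})$, the inner
sum in the last claim is at most $2P_{ii}$. The trace of $P$ is at most $m$.
\end{proof}

Let $0<\epsilon\le1/2$. A \emph{balanced step} at a safe item $i$ thins it with
$q=\epsilon g_i$. With $\xi$ as in \eqref{eq:xi}, the step then sets
\[
\pi_i\leftarrow(1+\xi)\pi_i,\qquad
\pi_j\leftarrow\pi_j+\eta_j\pi_jg_j,\quad\text{where }\eta_j=-\xi b_{ji}
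\quad(j\in Q-i).
\]
By Lemma~\ref{lem:safe}, $A\pi$ does not change. We have $|\xi|\le1$,
$\E\xi^2\le2\epsilon g_i$, $\E\eta_j=0$ and $|\eta_j|\le2\gamma\le1/2$. The step
has the following effects.
\begin{itemize}
\item \emph{The thinned item.} If $i$ survives, $z_i$ is unchanged and $g_i$
becomes $g_i(1-\epsilon)/(1-\epsilon g_i)$. Its odds are then multiplied by
$1/(1-\epsilon)$. Counting the possibility of death, the new gap has mean
$(1-\epsilon)g_i$. The quantity $\Phi_i$ is multiplied by $1+\xi$ and keeps its
mean.
\item \emph{The adjusted items.} The share $\pi_j$ is multiplied by
$1+g_j\eta_j$, and the gap $g_j$ by $1-\pi_j\eta_j$. Both stay positive and keep
their means. The quantities $z_j$ and $\Phi_j$ are divided by $1+g_j\eta_j$.
\end{itemize}
For $|a|\le1/2$ we have $1-a\le(1+a)^{-1}\le1-a+2a^2$. So, given the past, an
adjusted item satisfies
\begin{equation}\label{eq:cost}
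0\le\E(\Phi_j^{\rm new}-\Phi_j)\le2z_j^2\,\pi_jg_j\cdot g_j\E\eta_j^2 .
\end{equation}
In particular, every $\Phi_j$ is a submartingale.

\subsection{Stages}
\begin{lemma}\label{lem:stage}
Let $0<\kappa\le1$. Let $Q$ be a set of alive items on which
$\pi_jg_j\le\kappa$ and $z_j\le\bar z$. There is a procedure, a \emph{stage on $Q$
at scale $\kappa$}, that makes a bounded number of balanced steps inside $Q$ and
labels each survivor of $Q$ as \emph{done} or \emph{exceptional}. With primes
denoting final values, it satisfies:
\begin{enumerate}
\item[(a)] While $j$ is alive, $\log z_j$ stays within $\kappa^{1/4}/(5d)$ of its
initial value. The odds of a survivor are multiplied by at least $1/2$, and by at
least $4$ if it is done.
\item[(b)] $\E[g_j'\,1(j\text{ is done})]\le g_j/8$ for each $j\in Q$.
\item[(c)] $\E\sum_{j\text{ exceptional}}g_j'=O(d^2m\kappa^{-1/2})$.
\item[(d)] $\E\sum_j(\Phi_j'-\Phi_j)=O(\bar z^2\kappa m)$.
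\end{enumerate}
\end{lemma}
\begin{proof}
Set $N=\max\{n,3\}$, and define $\epsilon$ by $(1-\epsilon)^N=1/8$. Then
$\epsilon\le1/2$ and $\epsilon N\le\log8$. Put
$\Delta=\kappa^{1/4}/(10d)\le1/20$ and $\gamma=\Delta/4$. For each $j$ we record
the adjustments it has received during the stage,
\[
\alpha_j=\sum\log(1+g_j\eta_j),\qquad\beta_j=\sum\log(1-\pi_j\eta_j).
\]
Unindexed sums in this proof run over iterations, and $\eta_j=0$ when $j$ is not
adjusted.

All items of $Q$ start \emph{open}. An item closes when it dies, when it has been
thinned $N$ times, or when $\max\{|\alpha_j|,|\beta_j|\}>\Delta$. Repeat the
following iteration $4Nn$ times.
\begin{quote}
Apply Lemma~\ref{lem:safe} to the set of open items. Draw $I$ uniformly from
$[n]$. If $I$ is open and safe, make a balanced step at $I$.
\end{quote}
A survivor is done if it was thinned $N$ times, and exceptional otherwise.

\medskip\noindent(a) One step changes $\alpha_j$ and $\beta_j$ by at most
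$2|\eta_j|\le\Delta$, and closed items do not change. So
$|\alpha_j|,|\beta_j|\le2\Delta$ throughout. The change in $\log z_j$ is
$-\alpha_j$. After $n_j\le N$ thinnings, the odds have been multiplied by
$(1-\epsilon)^{-n_j}e^{\alpha_j-\beta_j}$. This factor lies in $[1/2,16]$, and it
is at least $4$ if $n_j=N$.

Both $\log g_j$ and $\log(\pi_jg_j)$ are 1-Lipschitz functions of the log odds.
Hence, while $j$ is alive, $\pi_jg_j\le16\kappa$, and $g_j$ is within a factor
$16$ of its initial value $g_j^0$.

\medskip\noindent(b) By the effects listed above, $(1-\epsilon)^{-n_j}g_j$ is a
nonnegative martingale. It equals $8g_j'$ if $j$ is done.

\medskip\noindent(d) Given the past, the mean of $\sum_jg_j\eta_j^2$ in one
iteration is at most
\[
\frac1n\sum_{i\text{ safe}}2\epsilon g_i\sum_jg_jb_{ji}^2\le\frac{4\epsilon m}n .
\]
Summing over the iterations,
\begin{equation}\label{eq:energy}
\sum_{j\in Q}\E\sum g_j\eta_j^2\le16\epsilon Nm=O(m).
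\end{equation}
Now use \eqref{eq:cost}, with $z_j^2\le2\bar z^2$ and $\pi_jg_j\le16\kappa$.

\medskip\noindent(c) It suffices to bound
$\sum_jg_j^0\Pr(j\text{ is exceptional})$. An exceptional item falls under at
least one of three cases.

In the first case, $|\alpha_j|$ or $|\beta_j|$ exceeds $\Delta$ at the end. Since
$|\log(1+a)-a|\le a^2$ for $|a|\le1/2$, the sum $\alpha_j$ differs from the
martingale $\sum g_j\eta_j$ by at most $\sum\eta_j^2$. That martingale has second
moment at most $\E\sum\eta_j^2$. The same holds for $\beta_j$ and
$-\sum\pi_j\eta_j$. By the Chebyshev and Markov inequalities, this case has
probability at most $12\Delta^{-2}\E\sum\eta_j^2$. By \eqref{eq:energy} and
$g_j^0\le16g_j$, its total contribution is $O(m/\Delta^2)$.

In the second case, $j$ is drawn fewer than $2N$ times. The number of draws has
mean $4N$ and variance at most $4N$, so this has probability at most $1/N$. The
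total contribution is at most $n/N\le1$.

In the remaining case, $j$ is open throughout and is drawn at least $2N$ times,
but it is thinned fewer than $N$ times. So it is drawn at least $N$ times while
open and unsafe. By Lemma~\ref{lem:safe},
\[
\E\sum g_I\,1(I\text{ is open and unsafe})\le4Nn\cdot\frac m{\gamma n}.
\]
An item in this case adds at least $Ng_j^0/16$ to the sum. The total contribution
is therefore at most $64m/\gamma$.

The three contributions add up to $O(m/\Delta^2)=O(d^2m\kappa^{-1/2})$.
\end{proof}

\subsection{Rounds}
\begin{lemma}\label{lem:round}
Suppose that all alive items have $z_j\le\bar z$. There is a finite sequence of
stages, a \emph{round}, during which $z_j\le e^{4/d}\bar z$ for all alive items,
and $\sum_j\Phi_j$ grows in expectation by $O(\bar z^2m)$. At its end,
$\E\,g([n])\le C_1d^2m$ for an absolute constant $C_1$.
\end{lemma}
\begin{proof}
Choose $L\ge1$ so that $2^L\ge n$ and all odds exceed $2^{-L}$. The round consists
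of three sweeps. Note that $\pi_jg_j$ is at most the odds of $j$, and at most
their reciprocal. This justifies each scale used below.

\medskip\noindent\emph{First sweep.} For $t=L-1,\dots,0$, run a stage at scale
$2^{-t}$ on the alive items with odds at most $2^{-t}$. Let $G_t$ be the total gap
of the alive items with odds at most $2^{-t}$ just after this stage, and let
$G_L=0$.

An item counted in $G_t$ took part in the stage. If it is done, its odds before
the stage were at most $2^{-t-2}$, so it was counted in $G_{t+1}$. By parts (b)
and (c) of Lemma~\ref{lem:stage},
\[
\E G_t\le\tfrac18\E G_{t+1}+O(d^2m2^{t/2}).
\]
Since $\sum_t8^{-t}2^{t/2}<\infty$, we get $\E G_0=O(d^2m)$. The items counted in
$G_0$ are left alone for the rest of the round. Let $Q_0$ be the set of the other
alive items. Their odds exceed $1$.

\medskip\noindent\emph{Second sweep.} For $t=0,\dots,L-1$, run a stage on $Q_t$ at
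scale $2^{-t}$. Let $Q_{t+1}$ be its done items and $B_t$ its exceptional items.
By induction, the odds on $Q_t$ are at least $2^t$. So the odds on $B_t$ are at
least $2^{t-1}$, and
\[
\E\,g(B_t)=O(d^2m2^{t/2}),\qquad g(Q_L)\le n2^{-L}\le1 .
\]

\medskip\noindent\emph{Third sweep.} Put $R_L=Q_L$. For $t=L-1,\dots,0$, run a
stage on $R_{t+1}\cup B_t$ at scale $\min\{1,2^{1-t}\}$, and let $R_t$ be all of
its survivors. By induction, the items entering this stage have odds at least
$2^{t-1}$, and those leaving it have odds at least $2^{t-2}$. Let $H_t$ be the
total gap of $R_t$ when it is formed. Then $H_L\le1$, and
\[
\E H_t\le\tfrac18\big(\E H_{t+1}+\E\,g(B_t)\big)+O(d^2m2^{t/2})
=\tfrac18\E H_{t+1}+O(d^2m2^{t/2}).
\]
As before, $\E H_0=O(d^2m)$. The total gap at the end of the round is $G_0+H_0$.

\medskip
Over the three sweeps, the scales satisfy $\sum\kappa^{1/4}\le20$ and
$\sum\kappa\le7$. The claims about $z_j$ and $\Phi_j$ now follow from parts (a)
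and (d) of Lemma~\ref{lem:stage}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:add}]
Run rounds until one ends with $g([n])\le2e^4C_1d^2m$. Let $\rho$ be the number of
rounds. Lemma~\ref{lem:round} holds from every state, so Markov's inequality gives
\[
\Pr(\rho>r)\le(2e^4)^{-r}.
\]
The rule therefore halts with probability one. Every step preserves $A\pi$, so
(ii) holds.

During round $r$, an alive item has $p_iW_i\le z_i\le e^{4r/d}$. The step that
kills an item at most halves its threshold. Hence the final thresholds satisfy
$T_i^{-1}\le2e^{4\rho/d}/p_i$. Since $\E e^{4\rho}<\infty$, the rule has order
$d$.

Round $r+1$ is reached with probability at most $(2e^4)^{-r}$, and it starts with
$\bar z^2\le e^{8r/d}\le e^{4r}$. Its expected addition to $\sum_i\Phi_i$ is thus
$O(2^{-r}m)$. For each $i$, the value of $\E\Phi_i-p_i$ after $\min\{r,\rho\}$
rounds is nonnegative and nondecreasing in $r$. Let $e_i$ be its limit. Then
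$\sum_ie_i=O(m)$, and Fatou's lemma gives $p_i^2\E W_i^2\le p_i+e_i$.
\end{proof}

\section{Application to confidence intervals}
The constrained sample stays close to the Poisson sample drawn with the same
priorities. Let $W_i^\circ=1(U_i<p_i)/p_i$, and let $\hat\theta^\circ$ and
$\hat V^\circ$ be the corresponding estimators.

\begin{theorem}\label{thm:clt}
Use the rule of Theorem~\ref{thm:main} with $d=2$, where $A$ includes a row of
ones. Let $k=\sum_ip_i$, and let $s=O(m)$ bound the surplus. If $|x_i|\le Mp_i$
for all $i$, then
\[
\E(\hat\theta-\hat\theta^\circ)^2\le M^2\sqrt{ks},\qquad
\E|\hat V-\hat V^\circ|\le3M^2k^{3/4}s^{1/4}.
\]
Consider a sequence of problems in which $M$ is bounded, $m=o(k)$, and
$\Var(\hat\theta^\circ)/k$ is bounded away from $0$. Then
$(\hat\theta-\theta)/\sqrt{\hat V}$ converges in distribution to $N(0,1)$.
\end{theorem}
\begin{proof}
The conditional mean of $W_j^\circ$ given the history is a bounded martingale that
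changes only when $j$ is thinned. The argument of Lemma~\ref{lem:seq} therefore
gives $\E W_iW_j^\circ=1$ for $i\ne j$. So the differences $W_i-W_i^\circ$ are
uncorrelated.

Write $y_i=p_iW_i$ and $Z_i=p_iW_i^\circ$. Given the whole history, an item of $S$
has $Z_i=1$ with probability $\min\{1,y_i\}$. Since $\E Z_i=\E y_i$,
\[
\E(y_i-Z_i)^2=\E\big[y_i^2-2y_i\min\{1,y_i\}+y_i\big]=\E\big[y_i|y_i-1|\big].
\]
We have $\sum_i\E y_i^2\le k$ and $|S|\le k+s$. Therefore
$\E\sum_{i\in S}(y_i-1)^2\le k-2k+(k+s)=s$. Cauchy-Schwarz gives
$\sum_i\E(y_i-Z_i)^2\le\sqrt{ks}$, which proves the first bound. The second
follows by applying Cauchy-Schwarz to
\[
\hat V-\hat V^\circ=\sum_i(x_i/p_i)^2(y_i-Z_i)(y_i+Z_i-p_i).
\]

Finally, $\hat\theta^\circ$ is a sum of independent terms bounded by $M$, and its
variance $\sigma^2$ tends to infinity. So it is asymptotically normal. Also
$\Var(\hat V^\circ)\le M^2\sigma^2$, so $\hat V^\circ/\sigma^2\to1$ in
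probability. Both bounds above are $o(\sigma^2)$, and Slutsky's lemma completes
the proof.
\end{proof}

\section{Future work and Conclusion}
Adaptive thresholds can enforce any $m$ linear constraints while keeping the
estimators and the accuracy of independent sampling. In the worst case the cost is
$\Theta(m)$ surplus items. For matroid constraints, one additional copy is enough
to match the best total variance, and the sampler runs in one pass.

The general theorem settles the order of the surplus, but it does not yet give a
practical sampler. The construction needs access to all alive items, its constant
is large, and the mixture that gives the bound for every item is obtained by a
separation argument. We make no claim about its running time. We do not know
whether a surplus close to the lower bound $m$ is always achievable. It also
remains open which systems of constraints beyond matroids allow comparable
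guarantees in one pass.

\end{document}
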